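# Global Margin Maximization in ReLU Networks with a Bias Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Once it fits the training data, gradient flow on a homogeneous network converges in direction to a KKT point of the margin maximization problem. For ReLU networks such a point can be far from optimal, even on orthonormal data. Frei et al. (2023) proved optimality for leaky ReLU networks with a fixed output layer, which for $n$ random inputs takes dimension of order $n^2\log n$. We treat two-layer ReLU networks with both layers trained, and show that hidden-layer biases remove the obstruction. Under a one-sided near-orthogonality condition, every KKT point of every width is globally optimal. For sub-Gaussian mixtures with a weak signal, effective dimension of order $n\log n$ already gives a gap: a KKT point is either exactly optimal or has a much smaller margin. It follows that gradient flow from a Gaussian initialization reaches the global maximum margin in this regime. The limit is an explicit network with two neurons.

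## 1 Introduction

The generalization of interpolating networks is often attributed to margin maximization. What is known in general is weaker. Gradient flow on the logistic or exponential loss converges in direction to a KKT point of the margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Vardi et al. (2022) showed that for two-layer ReLU networks this point need not be even locally optimal. This raises the question of when training does maximize the margin. Positive answers assume infinite width (Chizat and Bach, 2020), or a small initialization on data that are symmetric (Lyu et al., 2021) or orthogonally separable (Phuong and Lampert, 2021; Wang and Pilanci, 2022). Drabik et al. (2026) treat univariate networks with skip connections.

Frei et al. (2023) gave an answer for high-dimensional data. On nearly orthogonal inputs, every KKT point of a leaky ReLU network with fixed output weights is globally optimal. Their condition degenerates as the leak tends to zero, and on random inputs it requires dimension $p\gtrsim n^2\log n$. For the ReLU itself, Kou et al. (2023) bound the stable rank of the trained weights but do not obtain optimality. Both papers study networks without biases.

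We settle the ReLU case for networks with hidden-layer biases. A bias adds the same positive number to every entry of the Gram matrix. We show that this forces each neuron to be active on the whole class whose sign it carries, and that the margin problem then behaves like a convex one. For nearly orthogonal data the argument is short. In dimension $n\log n$, the random correlations in one row of the Gram matrix far outweigh its diagonal entry, and the neurons have to be analyzed jointly.

The paper makes three contributions.

1. We give an explicit deterministic condition under which every KKT point is globally optimal, at every width, together with a version for weight decay. Without biases, the margin can be off by a factor of order $\sqrt n$ on the same data.
2. In effective dimension of order $n\log n$, we identify the optimal network and show that no other KKT point has a comparable margin. The labels may contain any amount of noise.
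3. We deduce that randomly initialized gradient flow converges to the global optimum in that regime, with no assumption on the trajectory.

## 2 Preliminaries and Problem Setup

The data are $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ for $i\le n$. The classes $I_\pm=\{i:y_i=\pm1\}$ are nonempty, with sizes $n_\pm$ and indicator vectors $\mathbf 1_\pm$.

### 2.1 Model (M)

For the probabilistic results we take
$$x_i=\mu_i+z_i,\qquad z_i=\Sigma^{1/2}\xi_i,$$
with the following assumptions.

1. The $\xi_i$ are i.i.d. Their entries are independent, with mean $0$, variance $1$ and sub-Gaussian norm at most $K$.
2. $\Sigma$ is positive semidefinite and $\operatorname{tr}\Sigma=1$.
3. The centers $\mu_i$ and labels $y_i$ are deterministic, and $n_\pm\ge\pi n$ for a constant $\pi\in(0,1/2]$.

By conditioning, this covers random labels, two-component mixtures with label noise, and mixtures with any number of clusters. The constants $C,c>0$ depend only on $\pi$ and $K$ and may change from line to line. The same holds for constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$.

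### 2.2 The Network with a Bias Term

Let $\sigma(t)=\max(t,0)$ and $\tilde x=(x,1)$. A network of width $m\ge2$ is
$$f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(\langle u_j,\tilde x\rangle),\qquad u_j=(w_j,b_j),\quad \theta=(a_j,u_j)_{j\le m}.$$
The margin problem is
$$\text{minimize } A(\theta):=\tfrac12\|\theta\|^2\quad\text{subject to}\quad y_if_\theta(x_i)\ge1\ \text{ for all } i. \tag{P}$$
Up to scaling, this is the maximization of $\gamma(\theta)=\min_i y_if_\theta(x_i)/A(\theta)$. We write $\gamma^*$ for the maximum.

A feasible $\theta$ is a *KKT point* if there are $\lambda_i\ge0$, vanishing unless $y_if_\theta(x_i)=1$, such that
$$u_j=a_j\sum_i\lambda_iy_is_{ij}\tilde x_i,\qquad a_j=\sum_i\lambda_iy_i\,\sigma(\langle u_j,\tilde x_i\rangle). \tag{1}$$
Here $s_{ij}\in[0,1]$ is a subgradient of $\sigma$ at $\langle u_j,\tilde x_i\rangle$. This definition includes all Clarke KKT points. In particular it includes all minimizers of (P), because homogeneity gives a constraint qualification (Lyu and Li, 2020).

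Pairing the first equation in (1) with $u_j$ gives $\|u_j\|=|a_j|$. We discard zero neurons and put $\chi_j=\operatorname{sgn}a_j$, $\alpha_j=a_j^2$ and $\hat u_j=u_j/\|u_j\|$. Then
$$\hat u_j=\chi_j\sum_i\lambda_iy_is_{ij}\tilde x_i,\qquad f_\theta(x)=\sum_j\alpha_j\chi_j\sigma(\langle\hat u_j,\tilde x\rangle),\qquad A(\theta)=\sum_j\alpha_j=\sum_i\lambda_iy_if_\theta(x_i). \tag{2}$$
At a KKT point we also have $A(\theta)=\sum_i\lambda_i=1/\gamma(\theta)$.

Point $i$ is an *own* point of neuron $j$ if $y_i=\chi_j$, and an *opposite* point otherwise. We call $\theta$ *class-active* if $\langle u_j,\tilde x_i\rangle>0$ for every neuron $j$ and each of its own points $i$.

Gradient flow is the Clarke subgradient flow of $L(\theta)=\sum_i\ell(y_if_\theta(x_i))$, where $\ell(t)=e^{-t}$ or $\ell(t)=\log(1+e^{-t})$. We use the following result.

**Fact (Lyu and Li, 2020; Ji and Telgarsky, 2020).** *Along gradient flow, $dL/dt=-\|\dot\theta\|^2$ for almost every $t$. If $L(\theta(t_0))<\ell(0)$, then $\ell^{-1}(L(\theta(t)))/\|\theta(t)\|^2$ is nondecreasing for $t\ge t_0$, and $\theta(t)/\|\theta(t)\|$ converges to a positive multiple of a KKT point.*

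### 2.3 Notations and Key Events

Let $X$ and $\tilde X$ have rows $x_i$ and $\tilde x_i$. Put
$$G=XX^\top,\qquad \Delta=G-I,\qquad \tilde G=\tilde X\tilde X^\top=G+\mathbf 1\mathbf 1^\top.$$
We apply $\sigma$ and $|\cdot|$ to vectors entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Randomness enters through three events.

- $E_1(\varepsilon)$ (near-orthogonality at every sparsity level): for all $a,a'\in\mathbb R^n$,
$$|a^\top\Delta a'|\le\varepsilon\big(\|a\|_1\|a'\|+\|a\|\|a'\|_1\big).$$
- $E_2(\varepsilon)$ (symmetry between the classes): for all $a\in\mathbb R^n$ and $b\in\mathbb R$,
$$\Big|\frac1{n_+}\sum_{i\in I_+}\sigma((\Delta a)_i+b)-\frac1{n_-}\sum_{i\in I_-}\sigma((\Delta a)_i+b)\Big|\le\frac{\varepsilon\|a\|_1}{\sqrt n}.$$
- $E_3(\varepsilon)$ (flat interpolation coefficients): $G$ is invertible and $\|G^{-1}\mathbf 1_\pm-\mathbf 1_\pm\|_\infty\le\varepsilon\sqrt n$.

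## 3 Main Results

### 3.1 Deterministic Case

The first result restricts only the correlations that disagree with the labels. It therefore covers orthogonally separable data as well as nearly orthogonal unit vectors.

**Theorem 1 (Deterministic, All KKT Points).** *Suppose that $r=\min_i\|x_i\|>0$ and*
$$y_iy_k\langle x_i,x_k\rangle>-\frac{r^2}{r^2+4n}\qquad\text{for all } i\ne k.$$

*(a) At every width, every KKT point is a global minimizer of (P). All KKT points of all widths have the same margin and compute the same function, which two neurons suffice to represent.*

*(b) Let $\ell\ge0$ be any convex, differentiable, nonincreasing loss, and let $\nu>0$. Every Clarke stationary point of $L(\theta)+\nu A(\theta)$ that has a neuron of each sign is a global minimizer.*

*Proof Sketch for Theorem 1.* By (2), the bias of a neuron is the total weight on its own points minus the total weight on its opposite points. An opposite point carries weight only if its preactivation is nonnegative. A small bias therefore makes the second total small, and then the bias is large after all. Hence every solution of (1) is class-active, and a duality argument shows that class-active KKT points agree. See Appendix A.2. ∎

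The theorem fails without biases. The mechanism is known (Vardi et al., 2022; for regression on orthogonal data see Boursier et al., 2022, and Town et al., 2026). We record a quantitative form for comparison.

**Proposition 2 (No Bias).** *Let the $x_i$ be orthonormal with $n_+=n_-$, and remove the biases from the network.*

*(a) If $m\ge n$, some KKT point has margin at most $\sqrt{2/n}\,\gamma^*$.*

*(b) Suppose that each $w_j$ is initialized from an isotropic Gaussian. With probability at least $1-2me^{-n/16}$, gradient flow has margin at most $\frac{\sqrt3}2\gamma^*$ at all times.*

### 3.2 Random Case

Let $u^*_\pm=\tilde X^\top\tilde G^{-1}\mathbf 1_\pm$ be the minimum-norm affine interpolants of the two class indicators. Define
$$f^*(x)=\sigma(\langle u_+^*,\tilde x\rangle)-\sigma(\langle u_-^*,\tilde x\rangle),\qquad \varepsilon_0=\sqrt{\|\Sigma\|\log n}+\sqrt n\max_i\|\mu_i\|^2 .$$
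The condition $\varepsilon_0\sqrt n\le c$ below asks for effective dimension $1/\|\Sigma\|\gtrsim n\log n$ and for $\|\mu_i\|^2\lesssim1/n$.

**Theorem 3 (Random, Margin Gap).** *Consider Model (M) with $n\ge C$ and $\varepsilon_0\sqrt n\le c$. With probability at least $1-1/n$, the following hold at every width.*

*(a) Every global minimizer of (P) computes $f^*$, and $\gamma^*=1/(\|u_+^*\|+\|u_-^*\|)\asymp n^{-1/2}$.*

*(b) Every KKT point with $\gamma(\theta)\ge C\varepsilon_0$ is a global minimizer.*

*(c) On the ball $\|x\|\le\sqrt n/2$, the sign of $f^*$ equals that of the linear maximum margin classifier for the features $\tilde x$.*

*Proof Sketch for Theorem 3.* The events of Section 2.3 hold with $\varepsilon=C\varepsilon_0$. Let $\rho$ measure how far the correlation terms in the preactivations exceed a small constant. By $E_2$, neurons with a small bias change the fitted values by only $O(\rho)$. For two of the remaining neurons with opposite signs, the sum of their coefficient vectors is nonnegative outside $O(\rho^2)$ entries. The total of this sum equals the sum of their biases, so its $\ell_1$ norm is controlled. Events $E_1$ and $E_3$ then give $\rho\le\rho/2$. Thus $\rho=0$ and the point is class-active. See Appendix A.2. ∎

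The gap reduces exact optimality to a constant-factor lower bound on the margin. We verify such a bound for two initializations.

- **(I)** Draw $a_j,b_j\sim N(0,1)$ and $w_j\sim N(0,I/p)$ independently, with $m\ge Cn^2\log n$.
- **(II)** Draw $m/2\ge C\log n$ neurons as in (I), and add a copy of each with $a_j$ negated. Multiply all parameters by any $R>0$ with $R^2m\ge Cn$.

**Theorem 4 (Random, Gradient Flow).** *Consider Model (M) with $n\ge C$ and $\varepsilon_0\sqrt n\le c$. Train all parameters by gradient flow on the logistic or exponential loss, starting from (I) or (II). With probability at least $1-2/n$, the flow converges in direction to a global minimizer of (P).*

*Proof Sketch for Theorem 4.* A constant fraction of the neurons starts out active on all the data. Many of them remain so while the parameters travel a constant fraction of their norm. Over this distance the margin grows to $c/\sqrt n$, and Theorem 3(b) applies to the limit. See Appendix A.2. ∎

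### 3.3 Isotropic Case

**Corollary 5.** *Let $\Sigma=I/p$, $n\ge C$ and $\|\mu_i\|^2\le c/n$. If $p\ge Cn\log n$, then Theorems 3 and 4 apply. If also all $\mu_i=0$, then on the event of Theorem 3 every suboptimal KKT point satisfies*
$$\gamma(\theta)\le C\sqrt{\frac{n\log n}{p}}\;\gamma^*.$$
*If $p\ge Cn^2\log n$, then with probability at least $1-1/n$ there is no suboptimal KKT point.*

*Proof of Corollary 5.* The first two claims follow by substituting $\|\Sigma\|=1/p$. By (3) and (4) below, every entry of $\Delta$ is at most $C\sqrt{\log n/p}+C\varepsilon_0/\sqrt n$ in absolute value. For $p\ge Cn^2\log n$ this is at most $1/(10n)$, so Theorem 1 applies. ∎

## 4 Discussion

### 4.1 Comparison of Assumptions and Interpretation

Table 1 lists results at finite width. The earlier ones concern networks without biases.

**Table 1.** Conditions for margin maximization in two-layer networks.

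| Result | Activation, trained layers | Data | Initialization | Conclusion |
|---|---|---|---|---|
| Lyu et al. (2021) | Leaky ReLU, both | Symmetric, linearly separable | Small | Optimal |
| Wang and Pilanci (2022) | ReLU, both | Orthogonally separable | Small | Optimal |
| Frei et al. (2023) | Leaky ReLU, first | Nearly orthogonal | Any | Optimal |
| Kou et al. (2023) | ReLU, first | Nearly orthogonal | Small | Bounded stable rank |
| Theorem 1 | ReLU, both | One-sided near-orthogonality | Any that reaches $L<\ell(0)$ | Optimal |
| Theorem 4 | ReLU, both | Random, $p\gtrsim n\log n$ | (I) or (II) | Optimal |

**Why the bias helps.** Without a bias, orthogonal points do not interact, so different neurons can memorize different parts of a class. The term $\mathbf 1\mathbf 1^\top$ couples them. Kondo (2025) studies this shared correlation for linear classifiers, where it is an error term to be bounded. Here it is what excludes suboptimal points. The closest earlier argument is that of Kornowski et al. (2023). With fixed output weights and $p\gtrsim m^4n^4$, they show that the biases at a KKT point are positive, and use this to prove benign overfitting.

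**Role of the dimension.** If $\sigma(\langle u,\tilde x\rangle)-\sigma(\langle u',\tilde x\rangle)$ classifies the data correctly, then so does $\langle u-u',\tilde x\rangle$. For Gaussian inputs with uniformly random labels and $p\le n/3$, no such linear separator exists with high probability (Cover, 1965). The dimension in Theorem 3(a) is therefore optimal up to the logarithm.

### 4.2 Implications

In the setting of Theorem 4, the limiting function depends on neither the width nor the random initialization. Its hidden representation is exactly constant on each class of the training set. By Theorem 3(c), its predictions on typical test points are those of the linear maximum margin classifier with a bias term. Test-error bounds for that classifier therefore carry over to the trained network.

### 4.3 Limitations and Future Work

For $n\log n\ll p\ll n^2\log n$ we do not exclude KKT points with very small margin. We show only that gradient flow from (I) or (II) avoids them, and both initializations use biases on the same scale as the neuron norms. Theorems 3 and 4 also require inputs of norm close to one and a weak signal. Zero initial biases, multiclass outputs and deeper networks are not covered.

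## 5 Conclusion

Hidden-layer biases change the set of KKT points of a two-layer ReLU network. On nearly orthogonal data only the global optimum remains. On random data of nearly linear dimension, the optimum is separated in margin from all other KKT points, and randomly initialized gradient flow finds it.

## A Appendix

Appendix A.1 establishes the key events and their first consequences. Appendix A.2 proves the theorems, and Appendix A.3 proves Proposition 2.

### A.1 Analysis of the Key Events

**Lemma 6.** *Under the assumptions of Theorem 3, the events $E_1,E_2,E_3$ hold with $\varepsilon=C\varepsilon_0$, with probability at least $1-1/n$.*

*Proof.* Let $Z$ have rows $z_i$, and put $W=ZZ^\top-I$. For a unit vector $a$, the vector $\sum_ia_i\xi_i$ has independent, centered, unit-variance entries of sub-Gaussian norm at most $C$. Since $\operatorname{tr}\Sigma^2\le\|\Sigma\|$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
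$$\mathbb P(|a^\top Wa|>t)\le2e^{-ct^2/\|\Sigma\|}\qquad(0<t\le1).$$
For each $T\subseteq[n]$, take a $1/4$-net of size $9^{|T|}$ of the unit vectors supported on $T$. A union bound shows that, with probability $1-O(n^{-3})$,
$$\|W\|\le C\sqrt{n\|\Sigma\|},\qquad \|W_{TT}\|\le C\sqrt{|T|\,\|\Sigma\|\log n}\quad\text{for all }T. \tag{3}$$
In particular $M:=\max_{i,k}|W_{ik}|\le C\varepsilon_0$.

We have $\|\mu_i\|^2\le\varepsilon_0/\sqrt n\le1/n$. With probability $1-O(n^{-3})$, sub-Gaussianity gives $|\langle\mu_i,z_k\rangle|\le C\varepsilon_0\|\mu_i\|$ for all $i,k$. Hence
$$\max_{i,k}|\langle\mu_i,x_k\rangle|+\max_{i,k}|\Delta_{ik}-W_{ik}|\le C\varepsilon_0/\sqrt n. \tag{4}$$
It follows that $|a^\top(\Delta-W)a'|\le C\varepsilon_0\|a\|_1\|a'\|$ and $\|(\Delta-W)a\|_\infty\le C\varepsilon_0\|a\|_1/\sqrt n$. So it suffices to prove $E_1$ and $E_2$ with $W$ in place of $\Delta$.

**Event $E_1$.** Let $a,a'$ be unit vectors and let $k=\lceil\max(\|a\|_1,\|a'\|_1)^2\rceil$. Sort the entries of $a$ by magnitude and cut them into blocks of size $k$. The Euclidean norms of the blocks sum to at most $1+\|a\|_1/\sqrt k\le2$. Do the same for $a'$. Applying (3) to each pair of blocks gives
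$$|a^\top Wa'|\le C\varepsilon_0\sqrt k\le C\varepsilon_0(\|a\|_1+\|a'\|_1).$$

**Event $E_2$.** By homogeneity, assume $\|a\|_1\le1$. Put $\phi_i(a,b)=\sigma((Wa)_i+b)-\sigma(b)$. Since $|(Wa)_i|\le M$, clipping $b$ to $[-M,M]$ does not change $\phi_i$.

Say $n_+\ge n_-$. The average over $I_+$ is the mean of the averages over its $n_+$ cyclic windows of length $n_-$. It therefore suffices to show that, for any fixed disjoint pairs $(i_l,k_l)$,
$$U:=\sup_{a,b}\Big|\sum_l(\phi_{i_l}-\phi_{k_l})\Big|\le C\varepsilon_0\sqrt n$$
with probability $1-O(n^{-3})$.

Swapping $z_{i_l}$ with $z_{k_l}$ preserves the law of $Z$, and the $\ell_1$ ball is invariant under permutations. So $U$ has the same law as $\sup_{a,b}|\sum_l\eta_l(\phi_{i_l}-\phi_{k_l})|$, where the $\eta_l$ are independent random signs. This is at most the sum of two terms of the form $V=\sup_{a,b}|\sum_l\eta_l\phi_{i_l}|$.

Condition on a $W$ satisfying (3). We use two standard facts (Ledoux and Talagrand, 1991). First, applying a 1-Lipschitz map that fixes $0$ to each coordinate at most doubles the expected supremum of the absolute value of a Rademacher process. Thus
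$$\mathbb E_\eta V\le2\,\mathbb E_\eta\max_k\Big|\sum_l\eta_lW_{i_lk}\Big|+3M\sqrt n\le C\|W\|\sqrt{\log n}+3M\sqrt n\le C\varepsilon_0\sqrt n.$$
Second, a convex 1-Lipschitz function of random signs exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$. The function $V$ is convex and $\|W\|$-Lipschitz in $\eta$. Taking $t=C\sqrt{\log n}$ proves the bound on $U$.

**Event $E_3$.** We use a leave-one-out identity, as in Hsu et al. (2021). By $E_1$, we have $\|\Delta\|\le C\varepsilon_0\sqrt n\le1/2$. Let $q=\mathbf 1_\pm$. Put $w^{(i)}=X_{-i}^\top G_{-i}^{-1}q_{-i}$ if $G_{-i}\succeq I/2$, and $w^{(i)}=0$ otherwise. The subscript $-i$ means that point $i$ is removed. Block inversion gives
$$(G^{-1}q)_i=(G^{-1})_{ii}\big(q_i-\langle x_i,w^{(i)}\rangle\big),\qquad (G^{-1})_{ii}=1+O(\varepsilon_0\sqrt n).$$
The vector $w^{(i)}$ is independent of $z_i$ and has norm at most $\sqrt{2n}$. So $|\langle z_i,w^{(i)}\rangle|\le C\varepsilon_0\sqrt n$ for all $i$, with probability $1-O(n^{-3})$. Also $\|G_{-i}^{-1}q_{-i}\|_1\le2n$, so (4) gives $|\langle\mu_i,w^{(i)}\rangle|\le C\varepsilon_0\sqrt n$. This proves $E_3$.

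The total failure probability is $O(n^{-2})$. ∎

**Lemma 7.** *Assume $E_1(\varepsilon)$, $E_3(\varepsilon)$, $n_\pm\ge\pi n$, $n\ge C$ and $\delta:=\varepsilon\sqrt n\le c$.*

*(i) We have $\|\Delta\|\le2\delta\le1/2$, and $\big\|\sigma(|\Delta a|-\varepsilon\|a\|)\big\|\le\varepsilon\|a\|_1$ for all $a$.*

*(ii) The vector $v=\tilde G^{-1}y$ satisfies $y_iv_i\ge\pi$ for all $i$, and $\|\Delta v\|_\infty\le2\delta$.*

*(iii) We have $N_\pm:=\|u_\pm^*\|\asymp\sqrt n$, and $f^*$ is computed by a class-active KKT point of width two with $A=N_++N_-$.*

*Proof.* (i) The first bound is immediate from $E_1$. For the second, let $a'$ have entries $\operatorname{sgn}((\Delta a)_i)\,\sigma(|\Delta a|_i-\varepsilon\|a\|)$. Then $a'^\top\Delta a=\|a'\|^2+\varepsilon\|a\|\|a'\|_1$, so $E_1$ gives $\|a'\|\le\varepsilon\|a\|_1$.

(ii) Put $\pi_\pm=n_\pm/n$, $\delta'=\delta+1/n$ and $S=\mathbf 1^\top G^{-1}\mathbf 1$. By $E_3$, we have $S=n(1+O(\delta))$, and the vector
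$$k:=\tilde G^{-1}\mathbf 1=\frac{G^{-1}\mathbf 1}{1+S}$$
has entries $(1+O(\delta'))/n$. Let $v^\pm=\tilde G^{-1}\mathbf 1_\pm$ and $b_\pm=\mathbf 1^\top v^\pm=k^\top\mathbf 1_\pm=\pi_\pm+O(\delta')$. Entrywise,
$$v^\pm=G^{-1}(\mathbf 1_\pm-b_\pm\mathbf 1)=\mathbf 1_\pm-\pi_\pm\mathbf 1+O(\delta'). \tag{5}$$
Since $v=v^+-v^-$, we get $y_iv_i\ge2\pi-O(\delta')\ge\pi$. Put $b=b_+-b_-\in[-1,1]$. Then
$$\Delta v=(I-G^{-1})\big((1-b)\mathbf 1_+-(1+b)\mathbf 1_-\big),$$
and $E_3$ bounds its entries by $2\delta$.

(iii) By (5), $N_\pm^2=\mathbf 1_\pm^\top v^\pm=n(\pi_+\pi_-+O(\delta'))$. We claim that, entrywise,
$$v^+/N_++v^-/N_->0. \tag{6}$$
By symmetry assume $N_+\le N_-$. Multiplied by $N_+$, the left side becomes $k-(1-N_+/N_-)v^-$. Since $N_-^2-N_+^2=(\mathbf 1_--\mathbf 1_+)^\top k=b_--b_+$,
$$0\le1-\frac{N_+}{N_-}=\frac{b_--b_+}{N_-(N_-+N_+)}=\frac{\pi_--\pi_++O(\delta')}{2n\pi_+\pi_-}.$$
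Also $v_i^-\le\pi_++O(\delta')$. So the subtracted term is at most $(1/2+O(\delta'))/n<k_i$, which proves (6).

Now take $a_\pm=\pm\sqrt{N_\pm}$ and $u_\pm=u_\pm^*/\sqrt{N_\pm}$. This network computes $f^*$, satisfies $f^*(x_i)=y_i$, and is class-active. Its opposite preactivations all vanish. Set $\lambda_i=v_i^\pm/N_\pm>0$ for $i\in I_\pm$. For an opposite point $i$ of neuron $\pm$, set $s_{i\pm}=-v_i^\pm/(N_\pm\lambda_i)$. This lies in $[0,1]$ by (5) and (6). The first equation in (1) then holds by construction. The second holds because $\sum_{i\in I_\pm}\lambda_i=N_\pm$. ∎

### A.2 Proofs of Main Theorems

We first compare class-active points. The argument is a form of the convex duality used by Wang and Pilanci (2022).

**Lemma 8.** *Let $\theta$ and $\theta'$ be class-active solutions of (1), of any widths. Suppose that $\theta$ has multipliers $\lambda$ and a neuron of each sign. Then*
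$$\sum_i\lambda_iy_if_{\theta'}(x_i)\le A(\theta').$$
*If both are KKT points, then $A(\theta)=A(\theta')$, $f_\theta=f_{\theta'}$, and all neurons of the same sign are parallel.*

*Proof.* Let $l$ be a neuron of $\theta'$, and let $j$ be any neuron of $\theta$ with the same sign $\chi$. Put $t_i=\langle\hat u_l',\tilde x_i\rangle$. On own points $\sigma(t_i)=t_i=s_{ij}t_i$, and on opposite points $\sigma(t_i)\ge s_{ij}t_i$. By (2),
$$\sum_i\lambda_iy_i\chi\,\sigma(t_i)\le\sum_i\lambda_iy_i\chi\,s_{ij}t_i=\langle\hat u_j,\hat u_l'\rangle\le1 .$$
Multiplying by $\alpha'_l$ and summing over $l$ proves the first claim.

KKT points have neurons of both signs, because they are feasible. Therefore
$$A(\theta)=\sum_i\lambda_i\le\sum_i\lambda_iy_if_{\theta'}(x_i)\le A(\theta').$$
By symmetry, equality holds throughout. So $\hat u_j=\hat u'_l$ whenever the signs agree. Both networks therefore have the form
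$$\alpha_+\sigma(\langle\hat u_+,\tilde x\rangle)-\alpha_-\sigma(\langle\hat u_-,\tilde x\rangle),$$
with the same $\hat u_\pm$ and the same $\alpha_++\alpha_-$. Their difference is a multiple of $\sigma(\langle\hat u_+,\tilde x\rangle)+\sigma(\langle\hat u_-,\tilde x\rangle)$, a function that is positive at every training point. Equality also forces $f_{\theta'}(x_i)=y_i=f_\theta(x_i)$ wherever $\lambda_i>0$. Hence the multiple is zero. ∎

#### A.2.1 Proof of Theorem 1

Choose $0\le\zeta<r^2/(r^2+4n)$ with $y_iy_k\langle x_i,x_k\rangle\ge-\zeta$ for all $i\neq k$. We show that every solution of (1) with $\lambda\ge0$ is class-active.

Fix a neuron $j$. Put $g_i=\lambda_is_{ij}$ and $\Gamma=\sum_ig_i>0$, and let $\Gamma'$ be the sum of $g_i$ over opposite points. By (2), the last coordinate of $\hat u_j$ is $b=\Gamma-2\Gamma'$, and
$$\langle\hat u_j,\tilde x_i\rangle\ge b-\zeta\Gamma\ \text{ on own points},\qquad \langle\hat u_j,\tilde x_i\rangle\le b+\zeta\Gamma-r^2g_i\ \text{ on opposite points}.$$
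Suppose that $b\le\zeta\Gamma$. An opposite point with $g_i>0$ has a nonnegative preactivation, so $g_i\le2\zeta\Gamma/r^2$. Then
$$\Gamma=b+2\Gamma'\le\zeta(1+4n/r^2)\,\Gamma<\Gamma,$$
a contradiction. Hence $b>\zeta\Gamma$, and all own preactivations are positive.

(a) Since $n\zeta<r^2$, the vector $\sum_ky_kx_k$ separates the data. So (P) is feasible and has a minimizer at every width $m\ge2$. That minimizer is a KKT point, and Lemma 8 gives the claim.

(b) A stationary point $\theta$ solves (1) with $\lambda_i=-\ell'(y_if_\theta(x_i))/\nu\ge0$. A global minimizer $\theta'$ exists and is also stationary, so both points are class-active. By convexity of $\ell$, (2) and Lemma 8,
$$L(\theta')-L(\theta)\ge-\nu\sum_i\lambda_iy_i\big(f_{\theta'}(x_i)-f_\theta(x_i)\big)\ge-\nu\big(A(\theta')-A(\theta)\big).$$
Thus $\theta$ is a global minimizer. ∎

#### A.2.2 Proof of Theorem 3

The main step is deterministic.

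**Lemma 9.** *Assume $E_2(\varepsilon)$ and the hypotheses of Lemma 7. Then every KKT point with $\kappa:=\varepsilon A(\theta)\le c$ is class-active.*

*Proof.* Fix $\tau=\pi^2/256$. Throughout, $\delta$ and $\kappa$ are sufficiently small in terms of $\pi$. In particular $2\kappa\le\tau$.

Write $A=A(\theta)$ and $\Lambda_i=A\lambda_i$. For each neuron $j$ define
$$g^j_i=\chi_jy_i\Lambda_is_{ij},\qquad \beta_j=\mathbf 1^\top g^j,\qquad h^j=\Delta g^j+\beta_j\mathbf 1,\qquad t^j=\tilde Gg^j=g^j+h^j,\qquad e^j=|\Delta g^j|.$$
By (2), $t^j_i=A\langle\hat u_j,\tilde x_i\rangle$. Let $\operatorname{Av}$ denote the average over $j$ with weights $\alpha_j/A$. The vector of fitted values is $f=\operatorname{Av}[\chi_j\sigma(t^j)]$. Since $\|\hat u_j\|=1$, we have $(g^j)^\top Gg^j+\beta_j^2=A^2$. Hence
$$\|g^j\|\le2A,\qquad|\beta_j|\le A,\qquad\|e^j\|\le4\kappa\sqrt n. \tag{7}$$

We drop the index $j$ when the neuron is fixed. The subgradient conditions give the following facts.

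- **(F1)** On own points, $0\le g_i\le\Lambda_i$. If $h_i>0$, then $t_i>0$ and $g_i=\Lambda_i$.
- **(F2)** If $g_i\ne0$, then $t_i\ge0$. Consequently $\sigma(-t_i)\le\sigma(-h_i)$ and $|\sigma(t_i)-g_i-\sigma(h_i)|\le\sigma(-h_i)$ for all $i$.
- **(F3)** On opposite points, $-\Lambda_i\le g_i\le0$ and $|g_i|\le\sigma(h_i)$.

Let $H$ and $H'$ be the sums of $\sigma(h_i)$ over own and opposite points, respectively. The opposite entries of $g$ have $\ell_1$ norm $(\|g\|_1-\beta)/2$. So (F3) gives
$$\|g\|_1\le\beta+2H'. \tag{8}$$
By Lemma 7(i) and (7), the vector $q=\sigma(e-2\kappa)$ satisfies
$$\|q\|\le\varepsilon\|g\|_1,\qquad\|q\|_1\le\delta\|g\|_1. \tag{9}$$

Our goal is to prove that
$$\rho:=\max_j\|\sigma(e^j-\tau)\|$$
is zero. For now, (7) gives $\rho\le4\kappa\sqrt n$. Put $\bar e=\operatorname{Av}[e^j]$ and $d=\sigma(\bar e-\tau)$. By convexity, $\|d\|\le\rho$.

**Step 1: The margin equations.** Every neuron has $\beta\ge-2\kappa$. Otherwise $\sigma(h)\le q$, and (8) and (9) would give $\|g\|_1<2\delta\|g\|_1$. Therefore (F2) yields
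$$|\sigma(t_i)-g_i-\sigma(\beta)|\le2e_i+2\kappa.$$
Put $\bar g_i=\operatorname{Av}|g_i^j|\le\Lambda_i$ and $F=\operatorname{Av}[\chi_j\sigma(\beta_j)]$. Since $\chi_jg_i^j=y_i|g_i^j|$, averaging gives
$$|y_if_i-\bar g_i-y_iF|\le R_i:=2\bar e_i+2\kappa. \tag{10}$$
Here $\|R\|_1\le10\kappa n$ and $R_i\le4\tau+2d_i$.

We claim that $|F|\le1-\pi/2$. By symmetry let $F\ge0$. On $I_-$, feasibility and (10) give $\bar g_i\ge1-R_i$. On $I_+$, either $\bar g_i=0$ or $f_i=1$, so $\bar g_i\le\sigma(1-F)+R_i$. Moreover $\sum_iy_i\bar g_i=\operatorname{Av}[\chi_j\beta_j]\ge F-2\kappa$. Hence
$$-2\kappa\le n\,\sigma(1-F)-\pi n+10\kappa n,$$
which proves the claim.

The same use of (10) now gives
$$\pi/2-R_i\le\bar g_i\le2+R_i. \tag{11}$$
Let $J=\{i:\Lambda_i<\pi/4\}$. For $i\in J$, (11) forces $R_i>\pi/4$, and so $d_i\ge\pi/16$. If $y_if_i>1$, then $\bar g_i=0$, and (10) gives $y_if_i-1\le R_i-\pi/2\le2d_i$. We conclude that
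$$|J|\lesssim\rho^2,\qquad\|f-y\|\le2\rho. \tag{12}$$

**Step 2: Neurons with a small bias.** Call a neuron *low* if $\beta\le2\tau$, and *high* otherwise. Fix a low neuron.

Since $1\le|f_1|\le A\|\tilde x_1\|$, we have $2/5\le A^2\le\frac52\|g\|_1^2$. Thus $\|g\|_1\ge2/5\ge2\beta$, and (8) gives
$$\|g\|_1\le4H'.$$
Next, $\sigma(h_i)\le4\tau\,\mathbb 1\{h_i>0\}+q_i$. By (F1), at most $|J|+4\|g\|_1/\pi$ own points have $h_i>0$. Using (9) and then $E_2$, we get
$$H\le4\tau|J|+\Big(\frac{16\tau}\pi+\delta\Big)\|g\|_1,\qquad H'\le\frac H\pi+\delta\|g\|_1.$$
For $\delta\le\pi/32$, the last three inequalities combine to $H'\le4\tau|J|/\pi+H'/2$. By (12), every low neuron therefore satisfies
$$\|\sigma(t)\|_1\le\|g\|_1+H+H'\lesssim\rho^2. \tag{13}$$

Let $P=\operatorname{Av}[\sigma(t^j)\mathbb 1\{j\text{ low}\}]$. Then $\|P\|_1\lesssim\rho^2$. By (11), $P_i\le\bar g_i+2\tau+\bar e_i\le3+3d_i$. Hence
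$$\|P\|\le\|\min(P,3)\|+3\|d\|\le\sqrt{3\|P\|_1}+3\rho\lesssim\rho. \tag{14}$$
There is also a high neuron of each sign. Otherwise feasibility would give $P_i\ge1$ on a whole class, and so $\pi n\lesssim\rho^2\lesssim\kappa^2n$, which is impossible.

**Step 3: The average high neuron.** Let $\omega>0$ be the total weight of the high neurons, and put
$$g^\circ=\omega^{-1}\operatorname{Av}[\chi_jg^j\,\mathbb 1\{j\text{ high}\}].$$
For a high neuron, (F2) gives $0\le\sigma(t)-t\le\sigma(-h)\le\sigma(e-\tau)$. Together with (12) and (14), this shows $\|\omega\tilde Gg^\circ-y\|\lesssim\rho$. Since $\tilde G\succeq I/2$,
$$\|\omega g^\circ-v\|\lesssim\rho.$$
Lemma 7(ii) gives $\|v\|\ge\pi\sqrt n$. Hence $2A\omega\ge\|\omega g^\circ\|\ge\pi\sqrt n/2$, that is, $\delta/\omega\lesssim\kappa$. Now write
$$\Delta g^\circ=\omega^{-1}\Delta v+\omega^{-1}\Delta(\omega g^\circ-v). \tag{15}$$
By Lemma 7, the first term has sup norm $\lesssim\kappa$ and the second has Euclidean norm $\lesssim\kappa\rho$.

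**Step 4: High neurons are close in $\ell_1$.** Let $j$ and $l$ be high neurons of opposite signs. Suppose that $g^j_i<\Lambda_i$ at an own point of $j$. Then (F1) gives $h_i^j\le0$, so $e_i^j>2\tau$. There are at most $\rho^2/\tau^2$ such points, and the same holds for $l$.

At every other point, one of the two neurons has coefficient $\Lambda_i$ and the other has coefficient at least $-\Lambda_i$. So $g^j+g^l$ has at most $2\rho^2/\tau^2$ negative entries. Its entries sum to $\beta_j+\beta_l$. By (7) and the Cauchy–Schwarz inequality,
$$\|g^j+g^l\|_1=\beta_j+\beta_l+2\|\sigma(-g^j-g^l)\|_1\le2A+2\cdot\frac{\sqrt2\rho}\tau\cdot4A\lesssim A(1+\rho).$$
Two high neurons of the same sign can be compared through one of the other sign. After averaging, every high neuron $j$ satisfies
$$\|\chi_jg^j-g^\circ\|_1\lesssim A(1+\rho),\qquad\|\chi_jg^j-g^\circ\|\le4A. \tag{16}$$

**Step 5: Contraction.** Let $j$ be high. By (16) and Lemma 7(i),
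$$|\Delta(\chi_jg^j-g^\circ)|\le4\kappa+q',\qquad q'\ge0,\quad\|q'\|\lesssim\kappa(1+\rho).$$
Split $q'=\frac{q'}{1+\rho}+\frac{\rho q'}{1+\rho}$. The first part has sup norm $\lesssim\kappa$ and the second has Euclidean norm $\lesssim\kappa\rho$. With (15), this shows that $e^j$ is at most $C\kappa$ plus a nonnegative vector of norm at most $C\kappa\rho$. Once $C\kappa\le\tau$, we get $\|\sigma(e^j-\tau)\|\lesssim\kappa\rho$.

If $j$ is low, (9) and (13) give
$$\|\sigma(e^j-\tau)\|\le\varepsilon\|g^j\|_1\lesssim\varepsilon\rho^2\le4\delta\kappa\rho.$$
Thus $\rho\lesssim\kappa\rho$, and so $\rho=0$. By (13) there are no low neurons, since every $g^j$ is nonzero. For high neurons, $h_i\ge\beta-\tau>0$ for all $i$. By (F1), $\theta$ is class-active. ∎

*Proof of Theorem 3.* Work on the event of Lemma 6. Let $\theta$ be a KKT point with $\gamma(\theta)=1/A(\theta)\ge C\varepsilon_0$. It is class-active by Lemma 9. By Lemmas 7(iii) and 8, it computes $f^*$ and has $A(\theta)=N_++N_-$.

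A global minimizer of any width is a KKT point with $A\le N_++N_-\lesssim\sqrt n$. Since $\varepsilon_0\sqrt n\le c$, the preceding paragraph applies to it as well. This proves (a) and (b).

For (c), the vector $u_+^*-u_-^*=\tilde X^\top v$ interpolates the labels, and $y_iv_i>0$. So it satisfies the optimality conditions of the linear margin problem. In the notation of Lemma 7, for $\|x\|\le\sqrt n/2$,
$$\langle u_+^*+u_-^*,\tilde x\rangle=\frac{S+\langle X^\top G^{-1}\mathbf 1,x\rangle}{1+S}\ge\frac{S-\sqrt S\,\|x\|}{1+S}>0 .$$
At least one of the two neurons is therefore active at $x$. Hence $f^*(x)$ has the sign of $\langle u_+^*-u_-^*,\tilde x\rangle$. ∎

#### A.2.3 Proof of Theorem 4

We follow Telgarsky (2023) in bounding the margin near initialization and then using its monotonicity. Define
$$Q(\theta)=\Big(\sum_j\min\big\{|a_j|,\ \tfrac12\min_i\sigma(\langle u_j,\tilde x_i\rangle)\big\}^2\Big)^{1/2}.$$

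**Lemma 10.** *Suppose that $\|\Delta\|\le1/2$. Put $Q_0=Q(\theta_0)$ and $B=n(1+\max_i|f_{\theta_0}(x_i)|)$. If $Q_0^2\ge48B$, then gradient flow from $\theta_0$ converges in direction to a KKT point with margin at least $Q_0^2/(54\sqrt n\,\|\theta_0\|^2)$.*

*Proof.* Let $\psi_i=|\ell'(y_if_\theta(x_i))|$. Then $\|\psi\|\ge\varphi(L)$, where $\varphi(L)=L/\sqrt n$ for the exponential loss and $\varphi(L)=\frac12\min(1,L/\sqrt n)$ for the logistic loss. The second case uses $|\ell'|=1-e^{-\ell}\ge\frac12\min(1,\ell)$.

Since $\|\tilde x_i\|\le2$, the function $Q$ is 1-Lipschitz. So $Q\ge Q_0/2$ as long as the path has length at most $Q_0/2$. Every neuron that contributes to $Q$ is strictly active on all the data, and hence $\dot u_j=a_j\sum_i\psi_iy_i\tilde x_i$. Using $\tilde G\succeq I/2$, we obtain on this part of the path
$$\|\dot\theta\|\ge Q\|\psi\|/\sqrt2\ge Q_0\,\varphi(L)/3.$$
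The loss is bounded away from zero on bounded sets. Therefore the length reaches $Q_0/2$ at a finite time $t_0$.

Let $L_0$ and $L_1$ be the losses at times $0$ and $t_0$. Since $dL/dt=-\|\dot\theta\|^2$,
$$\int_{L_1}^{L_0}\frac{dz}{\varphi(z)}=\int_0^{t_0}\frac{\|\dot\theta\|^2}{\varphi(L)}\,dt\ge\frac{Q_0}3\int_0^{t_0}\|\dot\theta\|\,dt=\frac{Q_0^2}6.$$
For both losses $\sqrt n\log L_0\le B$, and for the logistic loss $L_0\le B$. So the left side is at most $4B+2\sqrt n\log(1/L_1)$. It follows that
$$\log(1/L_1)\ge\frac{Q_0^2}{24\sqrt n}\ge2.$$
Thus $L_1<\ell(0)$ and $\ell^{-1}(L_1)\ge\log(1/L_1)-1\ge Q_0^2/(48\sqrt n)$. Also $\|\theta(t_0)\|\le\frac32\|\theta_0\|$, because $Q_0\le\|\theta_0\|$. Since $\gamma(\theta)\ge2\ell^{-1}(L(\theta))/\|\theta\|^2$, the Fact of Section 2.2 completes the proof. ∎

*Proof of Theorem 4.* Work on the event of Lemma 6, and take $R=1$ in case (I). Each independently drawn neuron has $|a_j|\ge1$, $\|w_j\|\le2$ and $b_j\ge6$ with probability at least an absolute constant. After scaling, such a neuron contributes at least $R^2$ to $Q_0^2$. By binomial and chi-squared tail bounds, with probability at least $1-Ce^{-cm}$,
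$$Q_0^2\ge cR^2m,\qquad\|\theta_0\|^2\le6R^2m.$$

In case (II), $f_{\theta_0}=0$, so $B=n$. In case (I), condition on the $u_j$. Each $f_{\theta_0}(x_i)$ is then a centered Gaussian with variance at most $4\sum_j\|u_j\|^2$. So $B\le Cn\sqrt{m\log n}$, except on a further event of probability at most $n^{-2}$. In both cases $Q_0^2\ge48B$.

By Lemma 10, the flow converges in direction to a KKT point with margin at least $c'/\sqrt n$, where $c'>0$ is an absolute constant. If $\varepsilon_0\sqrt n$ is small enough, Theorem 3(b) shows that this point is a global minimizer. ∎

### A.3 Supplementary Material

*Proof of Proposition 2.* Two neurons in the directions $\sum_{i\in I_\pm}x_i$ give a feasible network with $A=2\sqrt{n/2}$. So $\gamma^*\ge1/\sqrt{2n}$.

(a) Take $w_j=x_j$ and $a_j=y_j$ for $j\le n$, and set the remaining neurons to zero. With $\lambda_i=1$ and $s_{ij}=\mathbb 1\{i=j\}$, this is a KKT point. Its margin is $1/n\le\sqrt{2/n}\,\gamma^*$.

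(b) By orthogonality, $\langle w_j,x_i\rangle$ has zero derivative while it is negative, so it stays negative. By Hoeffding's inequality, with probability at least $1-2me^{-n/16}$, each neuron is initially nonnegative on at most $3n/8$ points of each class. On this event, at all times,
$$\sum_iy_if_\theta(x_i)\le\sum_j|a_j|\,\|w_j\|\sqrt{3n/8}\le A(\theta)\sqrt{3n/8}.$$
Hence $\gamma(\theta)\le\sqrt{3/(8n)}\le\frac{\sqrt3}2\gamma^*$. ∎
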